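# When Newton's Method for Minimization Has a Direction-Independent Error Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

The efficiency theory of Newton-PCG algorithms uses both an upper and a lower bound for the error after a Newton step. We ask when the two bounds are asymptotically equal, that is, when $\|x_+-x^*\|/\|x-x^*\|^\alpha$ has a positive finite limit as $x$ tends to a nondegenerate minimizer $x^*$.

Let $\alpha\ge2$, and let the objective be $\lceil\alpha\rceil+1$ times differentiable at $x^*$. In the Euclidean norm, the limit exists exactly when $\alpha$ is an integer, the Hessian at $x^*$ is a multiple of the identity, and the next nonzero Taylor term has degree $\alpha+1$ and is radial or of an explicit isoparametric form. For $\alpha=2$ this leaves, up to orthogonal changes of variables and scaling, one cubic in each dimension and one more in dimensions 5, 8, 14 and 26. The main step is a rigidity theorem for an anisotropic eikonal equation.

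If the Hessian is only Lipschitz continuous, every positive definite Hessian and every real $\alpha\ge2$ can occur. In that class we also give a full classification for $\alpha=2$ in the norm defined by the Hessian.

**Key words:** Newton's method, asymptotic error constant, eikonal equation, isoparametric hypersurface

## 1 Introduction

Consider Newton's method near a solution of the unconstrained problem

$$\min f(x),\quad x\in R^n,\quad n\ge2, \tag{1.1}$$

under the following standard hypotheses.

**Assumption 1.** $f$ has a local minimizer $x^*$ at which $A=\nabla^2f(x^*)$ is positive definite.

**Assumption 2.** $\nabla^2f$ is Lipschitz continuous near $x^*$.

We write $x_+=x-\nabla^2f(x)^{-1}\nabla f(x)$, and $\|\cdot\|$ is the Euclidean norm.

Deng and Wang [5] proved that a Newton-PCG algorithm saves arithmetic over Newton's method on sufficiently large problems, provided that near $x^*$

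$$M_1\|x-x^*\|^2\le\|x_+-x^*\|\le M_2\|x-x^*\|^2. \tag{1.2}$$

Zhong [14] let the observed progress of Newton's method determine the number of PCG steps, and replaced (1.2) by

$$M_h\|x-x^*\|^{\alpha_h}\le\|x_+-x^*\|\le M_l\|x-x^*\|^{\alpha_l}. \tag{1.3}$$

For a smooth function of one variable, the best constants in (1.2) both tend to $|f'''(x^*)/2f''(x^*)|$ as the neighborhood shrinks. In several variables, one usually studies the error quotient along a single sequence [3], [10], and bounds its limit from both sides [1]. It does not seem to have been asked when the gap in (1.2) or (1.3) closes.

**Definition 1.1** Newton's method has the *error constant* $M$ of order $\alpha$ if

$$\lim_{x\to x^*}\frac{\|x_+-x^*\|}{\|x-x^*\|^\alpha}=M\in(0,\infty). \tag{1.4}$$

The size of the present error then predicts the size of the next one, whatever its direction. Convergence of the quotient along individual Newton sequences is a weaker property, which we do not study.

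We obtain three main results.

1. If $f$ is $\lceil\alpha\rceil+1$ times differentiable at $x^*$, we find all cases of (1.4), for every $\alpha\ge2$ and in all ellipsoidal norms (Theorem 4.1). The norm must be a multiple of the energy norm $(x^TAx)^{1/2}$.
2. Under Assumptions 1 and 2 alone, we find all cases with $\alpha=2$ in the energy norm (Theorem 4.4).
3. Under Assumptions 1 and 2 alone, every $A$ and every $\alpha\ge2$ occur in the Euclidean norm (Theorem 4.5). For integer $\alpha$, this shows that the smoothness in the first result cannot be lowered to Lipschitz continuity of the derivatives of order $\alpha$.

The question leads to the equation $\|D\nabla g(x)\|=\|x\|^\alpha$. The closest earlier work concerns $D=I$. Tkachev classified the cubic [11] and quartic [12] polynomial solutions, extending a theorem of Cartan [2]. The link with isoparametric hypersurfaces comes from the theory of transnormal functions of Wang [13] and Miyaoka [8]. Theorem 2.2 below is therefore known in substance; we prove it in the $C^2$ form that we need. The results for general $D$ (Theorems 2.1 and 3.1) and the consequences for Newton's method appear to be new.

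## 2 An eikonal problem

Let $D$ be symmetric positive definite, let $\alpha\ge2$, and put $m=\alpha+1$. We look for a $C^1$ function $g$, positively homogeneous of degree $m$, such that

$$E(D,\alpha):\qquad \|D\nabla g(x)\|=\|x\|^\alpha\quad\text{for all }x\in R^n. \tag{2.1}$$

We use two classical inequalities.

- (Bernstein; see [15, Chapter X].) A real trigonometric polynomial $\varphi$ of degree at most $m$ satisfies $\max|\varphi'|\le m\max|\varphi|$. Equality holds only for $\varphi(\theta)=a\cos(m\theta-\theta_0)$.
- (Kellogg [6].) A real homogeneous polynomial $\phi$ of degree $p$ satisfies $\max\|\nabla\phi\|\le p\max|\phi|$, where both maxima are over the unit sphere.

**Theorem 2.1** *Let $p\ge2$ be an integer. If $E(D,p)$ has a polynomial solution, then $D$ is a multiple of the identity.*

*Proof.* Rescale $D$ and $g$ so that the largest eigenvalue of $D$ is 1. Let $V$ be its eigenspace, and suppose that $V\ne R^n$. Put $Q=D\nabla g$ and $m=p+1$.

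*Step 1: $\nabla g$ maps $V$ into $V$.* Kellogg's inequality, applied to $w^TQ$ for each unit vector $w$, gives

$$\|D\nabla^2g(x)\|\le p\quad\text{for }\|x\|=1. \tag{2.2}$$

Differentiating $\|Q\|^2=\|x\|^{2p}$ and multiplying by $D$ gives, on the unit sphere,

$$(D\nabla^2g(x))\,DQ(x)=p\,Dx.$$

Hence $\|DQ(x)\|\ge\|Dx\|$. For a unit vector $x\in V$ this forces $Q(x)\in V$. So $\nabla g(x)=Q(x)$ is a unit vector of $V$, and Euler's identity gives $|mg(x)|\le1$.

Call a unit vector $c\in V$ a *peak* of $g$ if $\nabla g(c)=c$, or equivalently if $mg(c)=1$. At an extremum of $g$ on the unit sphere of $V$ we have $\nabla g(c)=\pm c$. Replacing $g$ by $-g$ if necessary, we may assume that $g$ has a peak.

*Step 2: the Hessian at a peak $c$.* Write

$$g(tc+y)=\sum_{k=0}^m t^{m-k}g_k(y),\qquad y\perp c,$$

with $g_k$ homogeneous of degree $k$. Then $g_0=1/m$, $g_1=0$ and $g_2=\frac12y^TSy$, where $S$ is the restriction of $\nabla^2g(c)$ to its invariant subspace $c^\perp$. At $t=1$, equation (2.1) reads

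$$\Big(\sum_k(m-k)g_k\Big)^2+\Big\|\sum_kD\nabla g_k\Big\|^2=(1+\|y\|^2)^p. \tag{2.3}$$

The terms of degree two give $(p-1)S+SD^2S=pI$ on $c^\perp$. Thus $S$ is invertible and $D^2=pS^{-2}-(p-1)S^{-1}$, so $S$ and $D$ have a common orthonormal eigenbasis in $c^\perp$.

Let $s$ and $d$ be their eigenvalues on a basis vector, and put $\sigma=ds$. Then

$$\sigma^2+(p-1)\sigma/d=p,\qquad 0<d\le1,\qquad|\sigma|\le p, \tag{2.4}$$

the last inequality by (2.2). If $s<0$, then $\sigma^2\ge p+(p-1)|\sigma|$, which means $|\sigma|\ge p$. This is compatible with (2.4) only when $d=1$ and $s=-p$. In particular, *at every peak, $\nabla^2g$ is positive definite on $V^\perp$.*

*Step 3: $S$ is positive definite.* Otherwise $Sv=-pv$ for a unit vector $v\in V\cap c^\perp$. Put

$$x(\theta)=c\cos\theta+v\sin\theta,\qquad\varphi(\theta)=mg(x(\theta)).$$

Then $|\varphi|\le1$, $\varphi(0)=1$ and $\varphi''(0)=m(-p-1)=-m^2$. Bernstein's inequality for $\varphi'$ gives $\max|\varphi'|\ge m$, and the equality case for $\varphi$ gives $\varphi=\cos m\theta$. Therefore $x(j\pi/m)$ is a peak of $(-1)^jg$ for every integer $j$.

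Take $0\ne w\in V^\perp$. By Step 2, the function $w^T\nabla^2g(x(\theta))w$ has sign $(-1)^j$ at $\theta=j\pi/m$. So it has at least $2m$ zeros in a period. This is impossible for a nonzero trigonometric polynomial of degree at most $m-2$.

*Step 4: $g$ is even in each coordinate of $y$.* Use the common eigenbasis, with eigenvalues $s_j$ and $d_j$. For $3\le k\le m$, the terms of degree $k$ in (2.3) express

$$(m-k)g_k+(D^2Sy)^T\nabla g_k$$

through $g_2,\dots,g_{k-1}$. This linear operator multiplies a monomial $y^\beta$ of degree $k$ by

$$(m-k)+\sum_j\beta_jd_j^2s_j,$$

which is positive by Step 3. Hence $g_0,g_1,g_2$ determine $g$. The reflection $y_j\mapsto-y_j$ preserves these three terms and equation (2.1), so it preserves $g$.

*Step 5: contradiction.* Choose a basis vector with $d<1$, and let $y$ now denote its coordinate. By Step 4, the other partial derivatives of $g$ vanish on the $(t,y)$-plane. On this plane the polynomial $W=\partial_tg+id\,\partial_yg$ therefore satisfies

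$$W\overline W=(t+iy)^p(t-iy)^p,\qquad W(1,0)=1.$$

By unique factorization, $W=(t+iy)^a(t-iy)^{p-a}$ for an integer $a$. Comparing the coefficients of $t^{p-1}y$ gives $\sigma=2a-p$. But $\sigma>0$ and $d<1$, so (2.4) gives $0<\sigma<1$. This is impossible. $\square$

We next treat $D=I$. A *Cartan–Münzner polynomial* is a homogeneous polynomial $P$ of degree $\ell\in\{1,2,3,4,6\}$ such that $\|\nabla P\|^2=\ell^2\|x\|^{2\ell-2}$ and $\Delta P$ is a constant multiple of $\|x\|^{\ell-2}$.

We use Münzner's theorem ([9]; see also [4, Chapter 3]). Let $n\ge3$, and let $\Sigma$ be a connected smooth hypersurface of the unit sphere, with unit normal $\nu$ and constant principal curvatures. Then the distinct curvatures are $\cot(s_1+j\pi/\ell)$, $0\le j<\ell$, for some $s_1$ and some $\ell\in\{1,2,3,4,6\}$. Moreover, a Cartan–Münzner polynomial $P$ of degree $\ell$ satisfies

$$P(x\cos s+\nu(x)\sin s)=\cos\ell(s-s_1),\qquad x\in\Sigma,\ s\in R. \tag{2.5}$$

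Let $T_k$ denote the Chebyshev polynomial of degree $k$.

**Theorem 2.2** *The solutions of $E(I,\alpha)$ of class $C^2$ are*

$$g(x)=\pm\|x\|^m/m \tag{2.6}$$

*and, when $m$ is an integer,*

$$g(x)=\pm\frac{\|x\|^m}{m}\,T_{m/\ell}\Big(\frac{P(x)}{\|x\|^\ell}\Big), \tag{2.7}$$

*where $P$ is a Cartan–Münzner polynomial whose degree $\ell$ divides $m$. The functions (2.7) are polynomials. The functions (2.6) are polynomials exactly when $m$ is an even integer.*

*Proof.* Let $F$ be the restriction of $mg$ to the unit sphere. In terms of the spherical gradient, (2.1) is

$$\|\nabla F\|^2=m^2(1-F^2). \tag{2.8}$$

Constant solutions give (2.6). The functions (2.7) satisfy (2.8) because $(1-t^2)T_k'^2=k^2(1-T_k^2)$. They are polynomials because $T_k$ has the parity of $k$.

Let $F$ be a nonconstant solution. Its extreme values are $\pm1$. Where $|F|<1$, the function $m^{-1}\arccos F$ has unit gradient. Its gradient lines are therefore arcs of great circles, along which $F$ is a shift of $\cos ms$.

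This formula continues through the extreme values. Let $\gamma$ be a unit-speed great circle with $F(\gamma(s))=\cos ms$ for $-\pi/m\le s\le0$, and let $H$ be the Hessian of $F$ at $\gamma(0)$. Expanding (2.8) to second order gives $H^2=-m^2H$. Since $v=\gamma'(0)$ satisfies $v^THv=-m^2$, we get $Hv=-m^2v$. So the steepest descent direction at $\gamma(t)$ tends to $v$ as $t\downarrow0$. Passing to the limit along these descent arcs gives $F(\gamma(s))=\cos ms$ for $0\le s\le\pi/m$. Minima are treated in the same way.

Let $\Sigma$ be a component of $\{F=0\}$, put $\nu=\nabla F/m$, and define $\Phi_s(x)=x\cos s+\nu(x)\sin s$ on $\Sigma$. We have shown that

$$F(\Phi_s(x))=\sin ms\quad\text{for all }s\in R.$$

Periodicity makes $m$ an integer. If $n=2$, this is already (2.7) with $\ell=1$.

Let $n\ge3$, and fix $s$ with $\cos ms\ne0$. By (2.8), the velocity of the great circle at $z=\Phi_s(x)$ is $\nabla F(z)/(m\cos ms)$. Hence

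$$x=z\cos s-\frac{\sin s}{m\cos ms}\nabla F(z).$$

So $\Phi_s$ has a $C^1$ left inverse and is an immersion. On the other hand, $d\Phi_s$ is singular when $\cot s$ is a principal curvature. The principal curvatures thus belong to the finite set $\{\cot s:\cos ms=0\}$, and by continuity they are constant.

In particular $\Sigma$ has constant mean curvature, so it is smooth and Münzner's theorem applies. Since $\cos m(s_1+j\pi/\ell)=0$ for all $j$, the integer $\ell$ divides $m$. By (2.5),

$$F(\Phi_s(x))=\pm\cos m(s-s_1)=\pm T_{m/\ell}(P(\Phi_s(x))).$$

Every point of the sphere lies on a great circle normal to $\Sigma$, which proves (2.7). $\square$

For $m=3$, the case $\ell=1$ gives the *axial cubics*

$$4(e^Tx)^3-3(e^Tx)\|x\|^2,\qquad\|e\|=1. \tag{2.9}$$

The case $\ell=3$ gives nothing new for $n=2$. For $n\ge3$ it gives *Cartan's cubics*. These exist only for $n=5,8,14,26$, and are unique up to an orthogonal change of variables [2].

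## 3 A solution for every matrix

Theorem 2.1 fails outside the class of polynomials. The construction below uses the classical description of a Hamilton–Jacobi solution by an invariant manifold (see e.g. [7]). The point is to obtain enough derivatives although the equation degenerates at the origin.

**Theorem 3.1** *For every symmetric positive definite $D$ and every real $\alpha\ge2$, the problem $E(D,\alpha)$ has a convex solution whose derivatives of order $k=\lfloor\alpha\rfloor$ are locally Lipschitz continuous on $R^n$.*

*Proof.* We may assume $\|D\|=1$. For $G(u)=g(Du)$, the equation becomes $\|\nabla G(u)\|=\|Du\|^\alpha$. For $0<\eta\le1$, put

$$U(u)=\tfrac12\big[(\eta+\|Du\|^2)^\alpha-\eta^\alpha\big],\qquad\rho=(\eta+\|u\|^2)^{1/2}.$$

All positive constants $c_i$ below are independent of $\eta$. We have $2U\le\rho^{2\alpha}$ and

$$c_1\rho^{2\alpha-2}I\preceq\nabla^2U\preceq c_2\rho^{2\alpha-2}I,\qquad\|\nabla^jU\|\le c_3\rho^{2\alpha-j}\quad(1\le j\le k+1). \tag{3.1}$$

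*Step 1: the unstable manifold.* The origin is a hyperbolic equilibrium of the Hamiltonian system

$$\dot u=v,\qquad\dot v=\nabla U(u).$$

Its unstable manifold $\mathcal W$ is a smooth immersed Lagrangian manifold, on which $\|v\|^2=2U(u)$.

Along an orbit in $\mathcal W$, the function $\|u\|^2$ is convex in time and tends to zero as $t\to-\infty$. Hence it is nondecreasing, and

$$0\le\dot\rho\le\rho^\alpha. \tag{3.2}$$

For very negative $t$, the tangent space of $\mathcal W$ is the graph of a symmetric matrix $S(t)$ with

$$\dot S=\nabla^2U-S^2,\qquad S(-\infty)=\nabla^2U(0)^{1/2}.$$

Choose $c_4$ with $c_4^2+(\alpha-1)c_4<c_1$, and put $c_5=2\sqrt{c_2}$. We claim that, along the whole orbit,

$$c_4\rho^{\alpha-1}I\prec S\prec c_5\rho^{\alpha-1}I. \tag{3.3}$$

This holds for very negative $t$. Suppose that a bound is reached for the first time, with unit eigenvector $\xi$. At the upper bound, $\xi^T\dot S\xi<0$, while the bound is nondecreasing. At the lower bound, (3.1) and (3.2) give

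$$\xi^T\dot S\xi\ge(c_1-c_4^2)\rho^{2\alpha-2}>\frac{d}{dt}\big(c_4\rho^{\alpha-1}\big).$$

Both cases are impossible. This proves (3.3), and in particular $S$ stays finite.

*Step 2: $\mathcal W$ is a graph over $R^n$.* By (3.3), the projection $(u,v)\mapsto u$ is a local diffeomorphism on $\mathcal W$.

It is injective. For two orbits in $\mathcal W$, the function $\|u-\tilde u\|^2$ is convex in time and tends to zero at $-\infty$. If it vanishes at some time, it vanishes at all earlier times, and the orbits coincide.

Its image is closed. If points of $\mathcal W$ have convergent projections, their backward orbits lie in a fixed compact set. A limit point therefore has a bounded backward orbit with $\|v\|^2=2U$. On that orbit, $\psi=\|u\|^2$ satisfies $\ddot\psi\ge2c_1\eta^{\alpha-1}\psi$. Boundedness forces $\psi\to0$ at $-\infty$, so the limit point belongs to $\mathcal W$.

Thus $\mathcal W$ is the graph of $\nabla G_\eta$ for a smooth convex function $G_\eta$ on $R^n$, with

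$$G_\eta(0)=0,\qquad\|\nabla G_\eta\|^2=2U,\qquad\nabla^2G_\eta=S.$$

*Step 3: higher derivatives.* We prove by induction that

$$\|\nabla^jG_\eta\|\le c_6\rho^{m-j},\qquad 2\le j\le k+1. \tag{3.4}$$

The case $j=2$ is (3.3). For $j\ge3$, put $Z=\nabla^jG_\eta$ and differentiate $\frac12\|\nabla G_\eta\|^2=U$ a total of $j$ times. Along $\dot u=\nabla G_\eta$ we obtain

$$\dot Z+\sum_{r=1}^jS_rZ=\nabla^jU-Y.$$

Here $S_r$ applies $S$ to the $r$-th index. The term $Y$ is a sum of contractions of $\nabla^aG_\eta$ with $\nabla^bG_\eta$, where $a+b=j+2$ and $3\le a,b\le j-1$.

By (3.1) and induction, the right side has Frobenius norm at most $c_7\rho^{2\alpha-j}$. By (3.3),

$$\tfrac12\frac d{dt}\|Z\|^2\le-jc_4\rho^{\alpha-1}\|Z\|^2+c_7\rho^{2\alpha-j}\|Z\|.$$

Put $c_8=c_7/(jc_4)$. At the equilibrium this gives $\|Z\|\le c_8\rho^{m-j}$. On any other orbit, $\|Z\|$ decreases whenever it exceeds $c_8\rho^{m-j}$. Since $j\le m$, the function $\rho^{m-j}$ is nondecreasing along the orbit. So the bound $\|Z\|\le2c_8\rho^{m-j}$, which holds for very negative $t$, persists. This proves (3.4).

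*Step 4: the limit.* By (3.4) and the Arzelà–Ascoli theorem, $G_\eta$ converges in $C^k$ on compact sets along a sequence $\eta\to0$. The limit $G$ is convex and has locally Lipschitz derivatives of order $k$. It satisfies $G(0)=0$ and $\|\nabla G\|=\|Du\|^\alpha$.

For every curve $\gamma$ from $u$ to $0$,

$$G(u)\le\int\|D\gamma\|^\alpha\|\dot\gamma\|\,dt.$$

Equality holds on the steepest descent curve, which tends to the unique minimizer $0$ of $G$. So $G$ is the infimum of these integrals, and is therefore positively homogeneous of degree $\alpha+1$. $\square$

## 4 The error constant of Newton's method

Take $x^*=0$, and let $f_j$ be the homogeneous Taylor term of $f$ of degree $j$. Our starting point is the identity

$$x_+=\nabla^2f(x)^{-1}\big(\nabla^2f(x)x-\nabla f(x)\big). \tag{4.1}$$

We allow different norms before and after the step.

**Theorem 4.1** *Let Assumptions 1 and 2 hold, let $\alpha\ge2$, and let $f$ be $\lceil\alpha\rceil+1$ times differentiable at $0$. Let $B$ and $C$ be nonsingular matrices. Then*

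$$\|Bx_+\|/\|Cx\|^\alpha \tag{4.2}$$

*has a positive finite limit as $x\to0$ if and only if the following three conditions hold.*

*(i) $\alpha$ is an integer $p$, and $f_j=0$ for $3\le j\le p$.*

*(ii) $BA^{-1}C^T$ is a multiple of an orthogonal matrix.*

*(iii) $f_{p+1}(x)=\lambda g(Cx)$, where $\lambda\neq0$ and $g$ is a polynomial of the form (2.6) or (2.7) with $m=p+1$.*

*The limit is then $(p-1)|\lambda|\,\|BA^{-1}C^T\|$. When $B=C$, condition (ii) says that $C^TC$ is a multiple of $A$.*

*Proof.* Put $k=\lceil\alpha\rceil$. Taylor's formula and Euler's identity give

$$\nabla^2f(x)x-\nabla f(x)=\sum_{j=3}^{k+1}(j-2)\nabla f_j(x)+o(\|x\|^k).$$

If all these $f_j$ vanish, then (4.2) tends to zero. Otherwise let $f_{p+1}$ be the first nonzero one. By (4.1),

$$x_+=(p-1)A^{-1}\nabla f_{p+1}(x)+o(\|x\|^p). \tag{4.3}$$

Along a ray on which $\nabla f_{p+1}\ne0$, a positive finite limit requires $\alpha=p$.

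Put $h(u)=f_{p+1}(C^{-1}u)$. By (4.3) and homogeneity, (4.2) tends to $M>0$ exactly when

$$(p-1)\|BA^{-1}C^T\nabla h(u)\|=M\|u\|^p\quad\text{for all }u.$$

Write $BA^{-1}C^T=OD$, with $O$ orthogonal and $D$ symmetric positive definite. The condition says that $(p-1)h/M$ solves $E(D,p)$. Theorems 2.1 and 2.2 now give (ii), (iii), the converse, and the value of $M$.

If $B=C$, then $CA^{-1}C^T$ is symmetric positive definite. It is a multiple of an orthogonal matrix only if it is a multiple of $I$. $\square$

**Corollary 4.2** *Let Assumptions 1 and 2 hold, and let $f$ be three times differentiable at $x^*$. The constants in (1.2) can be chosen with $M_2/M_1$ arbitrarily close to 1, on sufficiently small neighborhoods, if and only if $A$ is a multiple of $I$ and $f_3$ is a nonzero multiple of*

- *an axial cubic (2.9), or*
- *one of Cartan's cubics, in which case $n\in\{5,8,14,26\}$.*

The convergence estimate in [14] concerns a whole cycle of steps. Grouping exact Newton steps into cycles produces no new examples.

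**Theorem 4.3** *Let Assumption 1 hold, with $f$ of class $C^\infty$ near $0$. Let $x^{(r)}$ be the result of $r\ge1$ Newton steps from $x$. If $\|x^{(r)}\|/\|x\|^\beta$ has a positive finite limit for some $\beta$, then (1.4) holds with an integer order $p$, and $\beta=p^r$.*

*Proof.* Some $f_j$ with $j\ge3$ is nonzero, since otherwise $x^{(r)}=o(\|x\|^\beta)$. Let $Q$ be the leading term in (4.3), and let $Q^r$ be its $r$-th iterate. Then

$$x^{(r)}=Q^r(x)+o(\|x\|^{p^r}).$$

At a maximizer of $|f_{p+1}|$ on the ellipsoid $x^TAx=1$, the vector $Q(x)$ is a nonzero multiple of $x$. So $Q^r\not\equiv0$. It follows that $\beta=p^r$ and $\|Q^r(x)\|=K\|x\|^\beta$ for some $K>0$.

Let $\mu_1$ and $\mu_2$ be the minimum and maximum of $\|Q\|$ on the unit sphere. Then $\mu_1>0$. For unit vectors $x$, the identity $Q^r\circ Q=Q\circ Q^r$ gives

$$\mu_1K^p\le K\|Q(x)\|^\beta\le\mu_2K^p.$$

Evaluating at the extrema of $\|Q\|$ yields $\mu_2^{\beta-1}\le K^{p-1}\le\mu_1^{\beta-1}$. Hence $\mu_1=\mu_2$. $\square$

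We now drop the extra smoothness, and first consider the energy norm. Newton's method is invariant under linear changes of variables, so this is the case $A=I$. In place of the cubic Taylor term, we use the limits of

$$h_\varepsilon(x)=\varepsilon^{-3}\big[f(\varepsilon x)-f(0)-\tfrac12\varepsilon^2\|x\|^2\big].$$

**Theorem 4.4** *Let Assumptions 1 and 2 hold with $A=I$. Then (1.4) holds with $\alpha=2$ and constant $M$ if and only if every locally uniform limit of $h_\varepsilon$ along a sequence $\varepsilon\to0$ is $M/3$ times one of the following: $\pm\|x\|^3$, an axial cubic, or one of Cartan's cubics.*

*Proof.* The functions $h_\varepsilon$ vanish to second order at $0$, and their Hessians have a common Lipschitz constant. So every sequence $\varepsilon\to0$ has a subsequence along which $h_\varepsilon$ converges in $C^2$ on compact sets. Each limit $h$ has a Lipschitz Hessian and is $O(\|x\|^3)$.

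By (4.1), the Newton iterate of $\varepsilon x$ is

$$\varepsilon^2(I+o(1))\big(\nabla^2h_\varepsilon(x)x-\nabla h_\varepsilon(x)\big),$$

uniformly for bounded $x$. Hence (1.4) holds exactly when every limit $h$ satisfies

$$\|\nabla^2h(x)x-\nabla h(x)\|=M\|x\|^2. \tag{4.4}$$

The listed functions satisfy (4.4), by Euler's identity and Theorem 2.2.

Conversely, assume (4.4) and put $G=(x^T\nabla h-2h)/M$. Then $\nabla G$ is locally Lipschitz, $\|\nabla G\|=\|x\|^2$ and $G(0)=0$. Therefore

$$|G|\le R:=\|x\|^3/3.$$

We show that $G$ is homogeneous. Give $R^n\setminus\{0\}$ the Riemannian metric $\|x\|^4\|dx\|^2$. This is a cone metric with radial coordinate $R$, and $G$ has unit gradient in it. The gradient lines of $G$ thus minimize length, and are unit-speed geodesics. There are two cases.

- A radial gradient line reaches the origin in one direction. So $G=\pm R$ on it, and $R\,\partial_RG=G$.
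- A nonradial gradient line is defined for all $s\in R$, and can be parametrized so that $R^2=R_0^2+s^2$. On it $G=s+c$ for a constant $c$. The inequality $(s+c)^2\le R_0^2+s^2$ for all $s$ forces $c=0$. Hence $R\,\partial_RG=R\,dR/ds=s=G$.

So $G$ is positively homogeneous of degree 3 in $x$. The function $w=h-MG$ then satisfies $x^T\nabla w=2w$ and is $O(\|x\|^3)$, so $w=0$. Thus $h/M$ is a $C^2$ solution of $E(I,2)$, and Theorem 2.2 applies. $\square$

In the Euclidean norm, the restriction on the Hessian disappears when only Assumptions 1 and 2 are imposed.

**Theorem 4.5** *Let $A$ be symmetric positive definite, let $\alpha\ge2$ be real, and let $M>0$. There is a strongly convex $f$ on $R^n$, with minimizer $0$ and $\nabla^2f(0)=A$, that satisfies (1.4). Its derivatives of order $\lfloor\alpha\rfloor$ are locally Lipschitz continuous, so Assumptions 1 and 2 hold.*

*Proof.* Let $g$ be the solution of $E(A^{-1},\alpha)$ given by Theorem 3.1, and put

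$$f(x)=\tfrac12x^TAx+\frac{M}{\alpha-1}\,g(x).$$

Homogeneity gives $\nabla^2g(x)x=\alpha\nabla g(x)$ and $\nabla^2g(x)=O(\|x\|^{\alpha-1})$. By (4.1), $x_+=M\nabla^2f(x)^{-1}\nabla g(x)$. Hence

$$\|x_+\|=M\|x\|^\alpha\big(1+O(\|x\|^{\alpha-1})\big).\qquad\square$$

## 5 Comparison of progress measures

An algorithm cannot observe $x-x^*$. The algorithm of [14] instead estimates the order by $\ln\|\nabla f(x_+)\|/\ln\|x_+-x\|$. Since

$$\nabla f(x)=(A+o(1))(x-x^*),\qquad\|x_+-x\|=(1+o(1))\|x-x^*\|,$$

Theorem 4.1 also covers the observable quotients. Table 5.1 lists what its condition (ii) requires in each case. Conditions (i) and (iii), with the indicated $C$, are needed in every row.

| Quotient | $B$ | $C$ | Condition on $A$ |
|---|---|---|---|
| $\Vert x_+-x^*\Vert/\Vert x-x^*\Vert^p$ | $I$ | $I$ | multiple of $I$ |
| $\Vert\nabla f(x_+)\Vert/\Vert\nabla f(x)\Vert^p$ | $A$ | $A$ | multiple of $I$ |
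| error quotient in the energy norm | $A^{1/2}$ | $A^{1/2}$ | none |
| $\Vert\nabla f(x_+)\Vert/\Vert x_+-x\Vert^p$ | $A$ | $I$ | none |

Table 5.1: Hessians that permit a positive finite limit when $f$ is $p+1$ times differentiable at $x^*$

The last row is the pair of quantities used in [14]. Of the two observable quotients, it is the only one that can have such a limit when the condition number of $A$ exceeds 1.

Finally, the gap in (1.3) is uniform over all sufficiently smooth functions with a given Hessian.

**Theorem 5.1** *Let $p\ge2$ be an integer, and let $A$ have eigenvalues $0<a_1\le\dots\le a_n$ with $a_1<a_n$. There is a constant $\Gamma(A,p)>1$ with the following property. If $f$ satisfies Assumptions 1 and 2 with Hessian $A$, is $p+1$ times differentiable at $x^*$, and satisfies (1.3) with $\alpha_l=\alpha_h=p$, then*

$$M_l\ge\Gamma(A,p)\,M_h.$$

*For $p=2$, the largest such constant is at most $\min\{a_n/a_1,\ (1+a_1^2/a_2^2)^{1/2}\}$.*

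*Proof.* By (4.3), $M_l/M_h$ is at least the ratio of the maximum to the minimum of $\|A^{-1}\nabla f_{p+1}\|$ on the unit sphere. The homogeneous polynomials of degree $p+1$ for which this maximum equals 1 form a compact set. The minimum is a continuous function on that set, and it is less than 1 at every point by Theorem 2.1. This proves the first assertion.

For $p=2$, an axial cubic gives a ratio of at most $a_n/a_1$. For the other bound, take $f_3=t^3/3+t\|y\|^2$, where $t$ is the coordinate along an eigenvector for $a_1$ and $y$ is the orthogonal component. Then

$$a_1^2\|A^{-1}\nabla f_3\|^2=\|x\|^4+4t^2a_1^2\|A^{-1}y\|^2,$$

which lies between $\|x\|^4$ and $(1+a_1^2/a_2^2)\|x\|^4$. $\square$

Thus, for a fixed Hessian that is not a multiple of $I$, the ratio $M_2/M_1$ in (1.2) stays bounded away from 1 over all functions with a third derivative at $x^*$. By Theorem 4.5, it can approach 1 under Assumptions 1 and 2 alone. We have not classified the functions for which that happens.
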